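\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[all]{xy}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\EDL}{\textbf{EDL}}
\newcommand{\EDG}{\textbf{EDG}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Sharp Hidden-Variable Threshold for Epistemic Logic with Global Partial Dependency over Small Value Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Hidden-Variable Threshold}
\institute{}
\maketitle

\begin{abstract}
Wang's epistemic logic with the global partial dependency modality has a strongly complete axiomatization, whose canonical model uses infinitely many variables and unrestricted values. We determine how many hidden variables are needed when values are few. Suppose that the language names $n$ variables with $q$ possible values each, where $2\le q\le n/\log^3n$. The least number of joint values of the hidden variables for which the axiomatization is complete is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}/(q(q-1))$. If all variables are Boolean, this means $\lceil n-\frac12\log_2(2\pi n)+o(1)\rceil$ hidden variables. The threshold formula fails when $q/(n\log n)\to\infty$. Once the local modality is added, preserving satisfiability over Boolean variables takes $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ hidden variables.
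\end{abstract}

\section{Introduction}

Work on logics of knowing a value \cite{Inspection} has led to logics of knowing a dependency. Ding \cite{Ding} treats functional dependency. Wang \cite{Wang} treats \textit{partial} dependency: $Y$ partially depends on $X$ if both can change while everything else stays fixed. Wang introduces a global modality $\D_g$ and a local modality $\D_l$ for this notion, and axiomatizes the language $\EDG$, which omits $\D_l$.

In this semantics, ``everything else'' includes variables that the language does not name. We call them \textit{hidden}, and we call their joint value at a world its \textit{hidden state}. They are essential to the completeness proof, which enlarges the set of variables to an infinite one and uses it to keep the witnesses of different dependencies apart. The examples in \cite{Wang}, on the other hand, have a handful of variables with two or three values each. So it is natural to ask how far the completeness theorem can be pushed towards models of this kind.

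Let the language name $n$ variables, let each take at most $q$ values, and put $N=\binom{n}{\lfloor n/2\rfloor}$. We show that Wang's system is always incomplete when fewer than
\[
  \frac{N}{q(q-1)}
\]
hidden states are allowed. For $2\le q\le n/\log^3n$, we show that it is strongly complete as soon as $1+o(1)$ times that number are allowed. The range of $q$ is optimal up to logarithmic factors. We also show that, over Boolean variables, the language with $\D_l$ needs exponentially more hidden variables than $\EDG$.

The lower bound comes from a short explicit example, and most of the work lies in proving that no example is worse. A complete description of the dependencies can require about $N$ separate witnesses. We show that a single hidden state can almost always hold $\binom q2$ of them, which leaves a gap of a factor $2$. The gap closes because a description that requires noticeably more than $N/2$ witnesses must also \textit{permit} many differences between worlds. It permits so many that two groups of $\binom q2$ witnesses can share a hidden state.

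The closest earlier work outside epistemic logic concerns Armstrong relations, that is, tables satisfying exactly a given set of functional dependencies. Demetrovics and Gyepesi \cite{DG} and Beeri, Dowd, Fagin and Statman \cite{BDFS} bound their size, and Armstrong codes are such tables over a bounded set of values \cite{KSS,CZZ}. From this literature we borrow the use of irreducible sets, the use of a key column to limit the number of rows, and the counting argument in Theorem \ref{many}. These works concern a single table, whereas our question is how many tables over a small set of values are needed. Our Lemma \ref{density} is a density version of the asymptotic bound in Kleitman's theorem on union-free families \cite{Kleitman}. We know of no earlier lower bound on the hidden variables in Wang's logic.

Section \ref{prelim} recalls the logic and turns completeness into a covering problem. Section \ref{examples} gives the examples behind the lower bounds. Section \ref{generative} studies generative sets, and Section \ref{completeness} proves the threshold. Section \ref{local} deals with the local modality, and Section \ref{conclusion} lists some open questions.

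\section{Preliminaries}\label{prelim}

The first three definitions follow \cite{Wang}. Throughout, the set $\BV$ of named variables is finite, with $|\BV|=n\ge1$.

\begin{definition}[Languages]
Given a countable set $\mathbb P$ of propositions, the formulae of $\EDL$ are
\[
  \varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\K\varphi\mid\A\varphi\mid\D_g(X,Y)\mid\D_l(X,Y)
\]
with $p\in\mathbb P$ and $X,Y\subseteq\BV$. The formulae without $\D_l$ form $\EDG$.
\end{definition}

\begin{definition}[Model]
A model consists of a set $S$ of worlds, a valuation of the propositions, a countable set $V\supseteq\BV$ of variables, a value function $U:S\times V\to\mathbb N$, and two equivalence relations $\sim$ and $\approx$ on $S$. The hidden state of $s$ is the restriction of $U(s,\cdot)$ to $V\setminus\BV$.
\end{definition}

We do not impose the optional convention of \cite{Wang} that ties some variables to propositions. The completeness theorem there does not impose it either.

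\begin{definition}[Semantics]
If worlds $u,v$ have the same hidden state, let $\Delta(u,v)$ be the set of named variables on which they differ. Otherwise let $\Delta(u,v)=\emptyset$. Put
\[
  \mathfrak P_g(s)=\{\Delta(u,v)\mid u\approx v\approx s\}\setminus\{\emptyset\},\qquad
  \mathfrak P_l(s)=\{\Delta(s,v)\mid v\approx s\}\setminus\{\emptyset\}.
\]
For $*\in\{g,l\}$, the atom $\D_*(X,Y)$ holds at $s$ iff some $W\in\mathfrak P_*(s)$ is contained in $X\cup Y$ and meets both $X$ and $Y$. The modalities $\K$ and $\A$ are the boxes of $\sim$ and $\approx$.
\end{definition}

\begin{definition}[Connectivity]
A connectivity is a family $\G$ of nonempty subsets of $\BV$ that contains the union of any two intersecting members. A member is irreducible if it is not the union of two smaller intersecting members. We write $\Irr(\G)$ for the family of irreducible members.
\end{definition}

The terminology is adapted from connectivity spaces \cite{Dugowson}. The connectivity \textit{generated} by a family is the least one containing it. A subfamily of $\G$ generates $\G$ iff it contains $\Irr(\G)$. Indeed, $\Irr(\G)$ generates every member by induction on size, and deleting an irreducible member from $\G$ leaves a connectivity.

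Let $\G_*(s)$ be the connectivity generated by $\mathfrak P_*(s)$. By Wang's Generative Theorem, its members are exactly the sets called \textit{generative} in \cite{Wang}. We use two further results from that paper.

\begin{theorem}[Wang \cite{Wang}]\label{wang}
\begin{enumerate}
  \item For $*\in\{g,l\}$, two pointed models $\M,s$ and $\M',s'$ satisfy the same $\D_*$-atoms iff $\G_*(s)=\G_*(s')$.
  \item The proof system of \cite{Wang}, consisting of S5 for $\K$ and $\A$ and the axioms Q, E and 4 for $\D_g$, is sound and strongly complete for $\EDG$ over all models.
\end{enumerate}
\end{theorem}

\begin{definition}[Threshold]
Let $q\ge2$. A $(q,h)$-model is a model in which the named variables take values in $\Zq=\{0,\dots,q-1\}$ and at most $h$ hidden states occur. Let $h_g(n,q)$ be the least $h$ such that Wang's system is strongly complete over $(q,h)$-models.
\end{definition}

\begin{definition}[Code]
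A code is a nonempty set $C\subseteq\Zq^{\BV}$ of words. For words $u,v$, let $\Delta(u,v)$ be the set of variables on which they differ. The code displays the sets $\Delta(u,v)$ with $u,v\in C$ distinct. It is admissible for $\G$ if it displays only members of $\G$. Let $c_q(\G)$ be the least positive number of admissible codes that together display every member of $\Irr(\G)$.
\end{definition}

The zero word and the indicator word of $W$ form a code displaying only $W$. So any single member of $\G$ can be displayed at the cost of one code, and $c_q(\G)$ is finite.

\begin{lemma}[Covering Lemma]\label{cover}
We have $h_g(n,q)=\max_{\G}c_q(\G)$, where $\G$ ranges over the connectivities. If $h<h_g(n,q)$, then some single consistent formula has no $(q,h)$-model.
\end{lemma}

\begin{proof}
For each $\G$, fix codes $C_1,\dots,C_c$ attaining $c=c_q(\G)$. Let $\M_{\G}$ have the worlds $(u,i)$ with $u\in C_i$. At $(u,i)$ the named variables have the values $u$, and a single hidden variable has the value $i$. Both relations are universal. Then $\G_g=\G$ at every world.

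The conjunction of all $\D_g$-literals true in $\M_{\G}$ is consistent. Suppose it holds at a world $s$ of a $(q,h)$-model. Then $\G_g(s)=\G$ by Theorem \ref{wang}. Sorting the $\approx$-class of $s$ by hidden state gives at most $h$ admissible codes, and the sets they display generate $\G$. Hence $h\ge c_q(\G)$.

Conversely, a consistent set of formulae has some model $\M$ by Theorem \ref{wang}. Form a new model on the pairs $(s,w)$, where $s$ is a world of $\M$ and $w$ is a world of $\M_{\G_g(s)}$. The values of variables come from $w$. The propositions and both relations are determined by the first coordinate. Since $\G_g$ is constant on $\approx$-classes, $\G_g((s,w))=\G_g(s)$. By induction on formulae, $(s,w)$ and $s$ satisfy the same $\EDG$-formulae. The new model has at most $\max_{\G}c_q(\G)$ hidden states. \qed
\end{proof}

\paragraph{\textbf{Notation}} We write $N=\binom n{\lfloor n/2\rfloor}$, so that $N=(1+o(1))2^n\sqrt{2/(\pi n)}$. Logarithms are binary. Asymptotic statements refer to $n\to\infty$ and are uniform in $\G$ and in the permitted $q$. A $\theta$-random subset of a set contains each element independently with probability $\theta$, and $\mu_\theta$ denotes its distribution. We use Hoeffding's inequality: a sum of $m$ independent $\{0,1\}$-valued variables deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/m}$.

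\section{Examples}\label{examples}

\subsection{A Lamp with Two Switches}

An agent studies two switches $x,y$ and a lamp $z$. She knows that the lamp depends on each switch, and that the switches cannot change unless something else changes too:
\[
  \K\bigl(\D_g(\{x\},\{z\})\land\D_g(\{y\},\{z\})\land\neg\D_g(\{x,y\},\{x,y\})\bigr).
\]
If the lamp has three levels of brightness, the words $000$, $101$ and $012$ give a model without hidden variables. Now suppose that it has only two. By the last conjunct, each hidden state carries at most two words within an $\approx$-class, so it displays at most one set. But both $\{x,z\}$ and $\{y,z\}$ must be displayed. The agent can therefore infer that her language has left out a variable. One hidden bit $e$ is enough:
$$\xymatrix{
\txt{$xyz=000$\\$e=0$}\ar@{-}[r]|{\approx} &
\txt{$xyz=101$\\$e=0$}\ar@{-}[r]|{\approx} &
\txt{$xyz=000$\\$e=1$}\ar@{-}[r]|{\approx} &
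\txt{$xyz=011$\\$e=1$}
}$$

\subsection{A Lamp with Many Switches}\label{lamp}

Take a lamp $z$ and $n-1$ switches, and let $k=\lfloor(n-1)/2\rfloor$. Suppose that every change involves the lamp and at least $k$ switches, and that all such changes are generative:
\[
  \G^*=\{W\subseteq\BV\mid z\in W,\ |W|\ge k+1\}.
\]
This connectivity has $\binom{n-1}k\ge N/2$ minimal members, and all of them are irreducible. Distinct words of an admissible code differ at $z$. So such a code has at most $q$ words and displays at most $\binom q2$ sets. By Lemma \ref{cover}, for all $n\ge1$ and $q\ge2$,
\begin{equation}\label{lower}
  h_g(n,q)\ \ge\ \frac{N}{q(q-1)}.
\end{equation}

\subsection{Unrelated Dials}\label{dials}

The maximal members of a connectivity are pairwise disjoint. Moreover, \textit{an admissible code varies within only one maximal member}. For if $\Delta(u,v)$ and $\Delta(u,w)$ were nonempty subsets of different maximal members, then $\Delta(v,w)$ would be their union, which lies in no member.

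Now take $n$ dials, each of which can turn and none of which depends on the others. The connectivity consists of the $n$ singletons, and an admissible code displays at most one of them. Hence $h_g(n,q)\ge n$, however large $q$ is.

\section{Generative Sets}\label{generative}

The connectivity $\G^*$ has about $N/2$ irreducible members, while others have $N$. This section finds the structure that will compensate for the excess. Fix a connectivity $\G$, let $n$ be large, and put
\[
  \alpha=|\Irr(\G)|/N,\qquad \theta=\tfrac12+2n^{-1/3},\qquad \sigma=(\log n)^{-3/4}.
\]
We first show that $\G$ has density at least about $\alpha$ just above the middle layer. The proof uses Lubell's random chains \cite{Lubell}.

\begin{lemma}[Density Lemma]\label{density}
We have $\mu_\theta(\G)\ge\alpha-o(1)$. In particular, $\alpha\le1+o(1)$.
\end{lemma}

\begin{proof}
Put $d=n^{2/3}$, and let $\mathcal I$ consist of the irreducible members whose size is within $d$ of $n/2$. By Hoeffding's inequality, $|\mathcal I|=(\alpha-o(1))N$. Order $\BV$ uniformly at random and consider the chain of initial segments.

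Let $P$ be a set with $n/2-d\le|P|\le n/2+3d$ that is either irreducible or not in $\G$. We claim:
\begin{quote}
$(*)$ Given that the chain passes through $P$, it meets $\mathcal I$ strictly below $P$ with probability $O(d/n)$.
\end{quote}
The members of $\mathcal I$ properly contained in $P$ have more than $|P|/2$ elements, so they pairwise intersect. If we unite them one at a time, every partial union is in $\G$. No partial union equals $P$, since the first one that did would make $P$ a reducible member of $\G$. So some $x\in P$ belongs to none of these sets. The chain can pass through one of them only if $x$ is not among the first $\lfloor n/2-d\rfloor$ elements. The position of $x$ is uniform among the first $|P|$ positions, which proves $(*)$.

The chain passes through each $W\in\mathcal I$ with probability at least $1/N$. By $(*)$, the set $W$ is the lowest member of $\mathcal I$ on the chain with probability at least $(1-o(1))/N$. These events are disjoint. Hence $\alpha\le1+o(1)$, and the chain meets $\mathcal I$ with probability at least $\alpha-o(1)$.

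Now fix an integer $k$ with $n/2+d\le k\le n/2+3d$, and let $P$ be the initial segment of size $k$. If $P\notin\G$, the chain can meet $\mathcal I$ only strictly below $P$. So $(*)$ gives $\Pr(P\in\G)\ge\alpha-o(1)$. Finally, a $\theta$-random set has its size in this range with probability $1-o(1)$, and it is uniformly distributed given its size. \qed
\end{proof}

Next we make membership in $\G$ insensitive to a large block of variables.

\begin{definition}[Free Set]
Let $Y\subseteq\BV$. A set $P\subseteq\BV\setminus Y$ is $Y$-free if $P\cup Y'\in\G$ for every $Y'\subseteq Y$.
\end{definition}

\begin{lemma}[Free Set Lemma]\label{free}
There are $Y\subseteq\BV$ with $\sigma n/3\le|Y|\le n/2$ and $\tau\in[\frac12,\frac12+\sigma]$ such that a $\tau$-random subset of $\BV\setminus Y$ is $Y$-free with probability at least $\alpha-o(1)$.
\end{lemma}

\begin{proof}
Call $(P,y)$ a \textit{blocked pair} if $P\in\G$ and $P\cup\{y\}\notin\G$. Each set $Q$ equals $P\cup\{y\}$ for at most two blocked pairs. This is clear if $|Q|\le2$. If $|Q|\ge3$, two such pairs would already give two intersecting members of $\G$ with union $Q\notin\G$. Since $\theta\ge\frac12$, we have $\mu_\theta(P)\le\mu_\theta(P\cup\{y\})$, and therefore
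\[
  \sum_{(P,y)\text{ blocked}}\mu_\theta(P)\le2.
\]

Choose a $\theta$-random set $P$, and then a $\sigma$-random subset $Y$ of $\BV\setminus P$. The probability that $(P,y)$ is blocked for some $y\in Y$ is at most $2\sigma$. If this does not happen and $P\in\G$, then the sets $P\cup\{y\}$ with $y\in Y$ are pairwise intersecting members of $\G$, so $P$ is $Y$-free. Also $\sigma n/3\le|Y|\le n/2$ with probability $1-o(1)$.

By Lemma \ref{density}, we can thus fix a value of $Y$ in this size range, given which $P$ is $Y$-free with probability at least $\alpha-o(1)$. Given $Y$, the set $P$ is a $\tau$-random subset of $\BV\setminus Y$ with $\tau=\theta/(1-(1-\theta)\sigma)$. For large $n$ this lies in $[\frac12,\frac12+\sigma]$. \qed
\end{proof}

If a family contains more than half of all subsets, then every set is the symmetric difference of two members, by the pigeonhole principle. We need a version for slightly biased measures. It rests on Bonami's hypercontractive inequality \cite{Bonami}, see also \cite[Ch.~9]{ODonnell}: if the $\chi_x$ are independent uniform signs, the $b_I$ are real and $r\ge2$, then
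\begin{equation}\label{bonami}
  \Bigl\|\sum_Ib_I\prod_{x\in I}\chi_x\Bigr\|_r^2\le\sum_I(r-1)^{|I|}b_I^2.
\end{equation}

\begin{lemma}[Difference Lemma]\label{difference}
Fix $\eps>0$ and let $n$ be large. Let $Z\subseteq\BV$ with $|Z|\ge n/2$, let $\tau\in[\frac12,\frac12+\sigma]$, and let $\mathcal R\subseteq2^Z$ satisfy $\mu_\tau(\mathcal R)\ge\frac12+\eps$. Then all but at most $n^{-3}2^{|Z|}$ sets $B\subseteq Z$ can be written as $P\triangle P'$ with $P,P'\in\mathcal R$ and $P\cap P'\ne\emptyset$.
\end{lemma}

\begin{proof}
Write $\tau=\frac12+\eta$. Place each $x\in Z$ independently in $P$ only, in $P'$ only, in both, or in neither, with probabilities $\frac14$, $\frac14$, $\frac14+\eta$ and $\frac14-\eta$. Then $P$ and $P'$ are each $\tau$-random, and $B=P\triangle P'$ is uniform. By symmetry we may put
\[
  f(B)=\Pr(P\in\mathcal R\mid B)=\Pr(P'\in\mathcal R\mid B).
\]

Let $\psi_x=(\mathbf 1_{x\in P}-\tau)/\sqrt{\tau(1-\tau)}$. The products of the $\psi_x$ form an orthonormal basis for functions of $P$. So $\mathbf 1_{P\in\mathcal R}=\sum_Ib_I\prod_{x\in I}\psi_x$, where $b_\emptyset=\mu_\tau(\mathcal R)$ and $\sum_Ib_I^2\le1$. Let $\chi_x=-1$ if $x\in B$, and $\chi_x=1$ otherwise. The conditional probability of $x\in P$ is $\frac12$ in the first case and $\frac12+2\eta$ in the second. Thus $\mathbb E(\psi_x\mid B)=\rho\chi_x$, where $\rho=\eta/\sqrt{\tau(1-\tau)}\le3\sigma$. The coordinates remain independent given $B$, so
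\[
  f-\mu_\tau(\mathcal R)=\sum_{I\ne\emptyset}\rho^{|I|}b_I\prod_{x\in I}\chi_x.
\]
Take $r=4\log n$. Then $r\rho^2=o(1)$, and (\ref{bonami}) gives $\|f-\mu_\tau(\mathcal R)\|_r\le\sqrt r\rho\le\eps/4$. By Markov's inequality for the $r$-th moment,
\[
  \Pr\bigl(f(B)<\tfrac12+\tfrac\eps2\bigr)\le2^{-r}=n^{-4}.
\]
For every other $B$, both $P$ and $P'$ lie in $\mathcal R$ with conditional probability at least $\eps$.

Finally, $\Pr(P\cap P'=\emptyset)\le(3/4)^{n/2}$. So $\Pr(P\cap P'=\emptyset\mid B)<\eps$ for all but an exponentially small fraction of the sets $B$. Every $B$ outside these two exceptional families has the required form. \qed
\end{proof}

\section{Completeness}\label{completeness}

\begin{theorem}[Threshold Theorem]\label{main}
Uniformly for $2\le q\le n/\log^3n$,
\[
  \frac{N}{q(q-1)}\ \le\ h_g(n,q)\ \le\ (1+o(1))\frac{N}{q(q-1)}.
\]
\end{theorem}

The lower bound is (\ref{lower}). For the upper bound we need two constructions of codes. The first makes every pair among $q$ words useful. Its proof is a variant of the sunflower argument of Erd\H{o}s and Rado \cite{ER}. Put $j=\lceil6\log n\rceil$.

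\begin{lemma}[Bundle Lemma]\label{bundle}
Let $n,q\ge2$, let $Y\subseteq\BV$ with $|Y|\ge24qj^2$, and let $\mathcal H\subseteq2^Y$ with $|\mathcal H|\ge n^{-3}2^{|Y|}$. Then there are words $u_a\in\Zq^Y$, for $a\in\Zq$, such that the $\binom q2$ sets $\Delta(u_a,u_b)$ with $a<b$ are distinct members of $\mathcal H$.
\end{lemma}

\begin{proof}
Put $\ell=|Y|$, $\kappa=4qj$ and $\mathcal F=\{Y\setminus W\mid W\in\mathcal H\}$. For $K\subseteq Y$, let
\[
  \mathcal L_i(K)=\{E\subseteq Y\setminus K\mid |E|=i,\ K\cup E\in\mathcal F\}.
\]
At most $e^{-\ell/18}2^\ell\le\frac12n^{-3}2^\ell$ subsets of $Y$ have size below $\ell/3$. Since $\sum_K|\mathcal L_j(K)|=\sum_{F\in\mathcal F}\binom{|F|}j$, some $K$ satisfies
\[
  |\mathcal L_j(K)|\ge\tfrac12n^{-3}\Bigl(\frac{\ell}{3j}\Bigr)^j\ge\tfrac12n^{-3}(2\kappa)^j\ge n^2\kappa^j.
\]
Let $i\le j$ be least such that $|\mathcal L_i(K)|\ge n^2\kappa^i$ for some $K$. Fix such a $K$ and write $\mathcal L=\mathcal L_i(K)$. Clearly $i\ge1$. By minimality, each $x\in Y\setminus K$ lies in $|\mathcal L_{i-1}(K\cup\{x\})|<|\mathcal L|/\kappa$ members of $\mathcal L$.

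We greedily assign distinct sets $E_{ab}\in\mathcal L$ to the two-element subsets $\{a,b\}$ of $\Zq$, so that pairs with a common index receive disjoint sets. At each step, the disjointness condition forbids fewer than $2qj=\kappa/2$ variables, and hence fewer than $|\mathcal L|/2$ sets. Fewer than $q^2/2\le n^2/2\le|\mathcal L|/2$ sets have been used already. So a choice is always available.

Let all the words be $0$ on $K$. For $x\in Y\setminus K$, the pairs $\{a,b\}$ with $x\in E_{ab}$ form a matching. Choose the values at $x$ so that two words agree exactly when their indices are matched. This takes at most $q$ values. Now $u_a$ and $u_b$ agree exactly on $K\cup E_{ab}\in\mathcal F$. \qed
\end{proof}

Fix a connectivity $\G$ and a set $Y$ with $|Y|\ge24qj^2$, and put $Z=\BV\setminus Y$. Call $W\cap Z$ the \textit{trace} of $W$. A \textit{bundle} is a family of $\binom q2$ irreducible members with a common trace $B$, whose intersections with $Y$ are the pairwise differences of $q$ words $u_a\in\Zq^Y$. Extend these words by
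\begin{equation}\label{extend}
  u_a(x)=a\quad(x\in B),\qquad u_a(x)=0\quad(x\in Z\setminus B).
\end{equation}
The result is an admissible code that displays exactly the bundle.

For each trace, Lemma \ref{bundle} lets us remove bundles from $\Irr(\G)$ until fewer than $n^{-3}2^{|Y|}$ members with that trace remain. Consequently:
\begin{quote}
$(**)$ All but at most $2^n/n^3$ members of $\Irr(\G)$ can be partitioned into bundles.
\end{quote}
The second construction puts two bundles into one code.

\begin{lemma}[Doubling Lemma]\label{double}
Let $B=P\triangle P'$, where $P$ and $P'$ are $Y$-free and intersect. Then any two bundles with trace $B$ are displayed by a single admissible code.
\end{lemma}

\begin{proof}
Extend the words $u_a$ of the first bundle by (\ref{extend}). Extend the words $v_b$ of the second bundle to $Z$ by
\[
  v_b(x)=\begin{cases}
    b, & x\in P'\setminus P,\\
    b+1 \bmod q, & x\in P\setminus P',\\
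    1, & x\in P\cap P',\\
    0, & \text{otherwise.}
  \end{cases}
\]
Within $Z$, any two of the $v_b$ differ exactly on $B$, so they display the second bundle. The trace of $\Delta(u_a,v_b)$ is $P$ if $a=b$, it is $P'$ if $a=b+1\bmod q$, and it is $P\cup P'$ otherwise. The set $P\cup P'$ is also $Y$-free, since $P\cup Y'$ and $P'$ are intersecting members of $\G$ for every $Y'\subseteq Y$. So $\Delta(u_a,v_b)\in\G$, whatever the values on $Y$ are. \qed
\end{proof}

\noindent\textit{Proof of Theorem \ref{main}.}
Fix $\eps>0$ and let $n$ be large. By Lemma \ref{cover}, it suffices to bound $c_q(\G)$ for an arbitrary connectivity $\G$. Let $\alpha=|\Irr(\G)|/N$. Our assumption on $q$ gives
\[
  24qj^2=O(n/\log n)=o(\sigma n),\qquad 2^n/n^3=o(N/q^2).
\]

\textit{Case 1: $\alpha\le\frac12+2\eps$.} Apply $(**)$ with $Y=\BV$. Use one code for each bundle and one for each remaining irreducible member. Then
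\[
  c_q(\G)\le\frac{\alpha N}{\binom q2}+\frac{2^n}{n^3}\le(1+4\eps+o(1))\frac N{q(q-1)}.
\]

\textit{Case 2: $\alpha>\frac12+2\eps$.} Take $Y$ and $\tau$ from Lemma \ref{free}, and apply $(**)$ with this $Y$. The $Y$-free sets have $\mu_\tau$-measure at least $\frac12+\eps$. By Lemma \ref{difference}, the hypothesis of Lemma \ref{double} holds for all but $n^{-3}2^{|Z|}$ traces. For each trace where it holds, we display the bundles two at a time. This uses at most $\alpha N/(q(q-1))$ codes in total.

There remain at most $2^n/n^3$ members outside bundles, at most $2^n/n^3$ members with an exceptional trace, and at most $2^{|Z|}\le2^n/n^3$ unpaired bundles. We spend one code on each. Since $\alpha\le1+o(1)$ by Lemma \ref{density},
\[
  c_q(\G)\le\frac{\alpha N}{q(q-1)}+\frac{3\cdot2^n}{n^3}\le(1+o(1))\frac N{q(q-1)}.
\]
As $\eps$ was arbitrary, the theorem follows. \qed

\begin{corollary}[Boolean Variables]\label{boolean}
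Consider models with $n$ named and $b$ hidden variables, all Boolean. The least $b$ for which Wang's system is complete over these models, whether weakly or strongly, is $\lceil n-\frac12\log(2\pi n)+o(1)\rceil$.
\end{corollary}

\begin{proof}
Truth depends on the hidden variables only through equality of hidden states. So the least $b$ is $\lceil\log h_g(n,2)\rceil$, and Lemma \ref{cover} shows that it is the same for both kinds of completeness. By Theorem \ref{main}, $h_g(n,2)=(1+o(1))2^n/\sqrt{2\pi n}$. \qed
\end{proof}

Some restriction on $q$ in Theorem \ref{main} is necessary. Up to logarithmic factors, the threshold falls like $q^{-2}$ until $q$ reaches $n$, and then only like $q^{-1}$ while $q$ stays polynomial in $n$.

\begin{theorem}[Many Values]\label{many}
\begin{enumerate}
  \item For all $q\ge2$, we have $h_g(n,q)\ge N/(2nq\log q)$. In particular, the upper bound of Theorem \ref{main} fails by an unbounded factor when $q/(n\log n)\to\infty$.
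  \item For $q\ge n$, we have $h_g(n,q)\le n+O(N\log^2n/(nq))$.
  \item For $q\ge2^{n+1}$, we have $h_g(n,q)=n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The subfamilies of the minimal members of $\G^*$ in Section \ref{lamp} generate at least $2^{N/2}$ different connectivities. Each is determined by at most $h=h_g(n,q)$ codes with at most $q$ words. Allowing repetitions, we can list exactly $h$ codes with exactly $q$ words each. Hence $q^{nqh}\ge2^{N/2}$.

(2) Suppose that $\Irr(\G)$ is nonempty and is displayed by admissible codes with at least two words each and $m$ words in total. By Section \ref{dials}, each code varies within one maximal member $J$ of $\G$, and there are at most $n$ maximal members. Two codes with the same $J$ and at most $q$ words between them can be merged. To do so, rename their values so that they use disjoint values on each variable of $J$, and the value $0$ elsewhere. Every new difference equals $J$. Merge for as long as possible. Then, for each $J$, at most one code has $q/2$ words or fewer. Thus $c_q(\G)\le n+2m/q$.

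For the initial codes, apply $(**)$ with $Y=\BV$ and with $t=\lfloor n/(24j^2)\rfloor$ in place of $q$. By Lemma \ref{density}, this gives
\[
  m\le\frac{2|\Irr(\G)|}{t-1}+\frac{2^{n+1}}{n^3}=O(N\log^2n/n).
\]

(3) Start instead with one two-word code for each irreducible member. Then $m\le2^{n+1}\le q$, so merging leaves one code for each $J$. The matching lower bound is in Section \ref{dials}. \qed
\end{proof}

\section{The Local Modality}\label{local}

For the full language we ask the corresponding semantic question. Let $h_l(n,q)$ be the least $h$ such that every set of $\EDL$-formulae that is satisfiable with named values in $\Zq$ is satisfiable in a $(q,h)$-model. For $\EDG$, the same definition would give $h_g(n,q)$, by Theorem \ref{wang} and Lemma \ref{cover}.

We use Alekseev's theorem \cite{Alekseev} that an $n$-element set has $2^{(1+o(1))N}$ intersection-closed families of subsets. By complementation, the same holds for union-closed families.

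\begin{theorem}[Local Threshold]
For fixed $q\ge2$, we have $\log h_l(n,q)=(1+o(1))N$. In particular, when all variables are Boolean, the least number of hidden variables that preserves satisfiability in $\EDL$ is $(1+o(1))N$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the number of connectivities on $\BV$. We first show that $\gamma/q^n\le h_l(n,q)\le\gamma$.

For the lower bound, build one $\approx$-class with a separate hidden state for each connectivity $\G$. That state carries the zero word and the indicator words of the members of $\G$. At its zero word we have $\G_l=\G$. Let $\lambda_{\G}$ be the conjunction of the $\D_l$-literals true there. The model satisfies $\bigwedge_{\G}\neg\A\neg\lambda_{\G}$. In any model of this formula, $\G_l$ takes $\gamma$ values on one $\approx$-class, by Theorem \ref{wang}. Within a class, $\G_l(s)$ is determined by the named values and the hidden state of $s$. So a $(q,h)$-model of the formula has $hq^n\ge\gamma$.

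For the upper bound, take any model with named values in $\Zq$. In each $\approx$-class, select at most $\gamma$ hidden states so that every value of $\G_l$ on the class occurs at a world with a selected state. Form a new model on the pairs $(s,u)$ such that $u\approx s$, the state of $u$ is selected in its class, and $\G_l(u)=\G_l(s)$. The propositions and relations are determined by the first coordinate. The named values come from $u$, and one hidden variable records the index of the state of $u$ among the selected states of its class. Every $s$ occurs as a first coordinate, and $(v,v)$ is a world whenever the state of $v$ is selected. Hence $\G_l((s,u))=\G_l(u)=\G_l(s)$. Since $\D_g(X,Y)$ is equivalent to $\neg\A\neg\D_l(X,Y)$, induction shows that $(s,u)$ and $s$ satisfy the same $\EDL$-formulae.

It remains to estimate $\gamma$. For $n\ge2$, different subfamilies of the middle layer generate different connectivities, so $\gamma\ge2^N$. Conversely, for every connectivity $\G$ the family
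\[
  \{W\in\G\mid|W|>n/3\}\cup\{W\subseteq\BV\mid|W|>2n/3\}
\]
is union-closed, because two disjoint members have a union of size above $2n/3$. This family determines $\G$ except on the $o(N)$ sets of size at most $n/3$ or above $2n/3$. Alekseev's theorem now gives $\gamma\le2^{(1+o(1))N}$. \qed
\end{proof}

\section{Conclusions and Future Work}\label{conclusion}

For $2\le q\le n/\log^3n$, Wang's completeness theorem can be strengthened to models with $q$ values per named variable and $(1+o(1))N/(q(q-1))$ hidden states. The lamp with many switches shows that it cannot be strengthened further. Over Boolean variables, the global modality thus needs slightly fewer than $n$ hidden variables, while the local modality needs about $2^n\sqrt{2/(\pi n)}$.

Several questions remain. We do not know where, between $n/\log^3n$ and the order of $n\log n$, the formula of Theorem \ref{main} stops being valid. We also do not know whether every connectivity that nearly attains the threshold must resemble $\G^*$, with one variable lying in almost all irreducible members. Finally, below the threshold there are valid formulae that Wang's system does not prove, and it would be useful to have natural axioms for them.

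\begin{thebibliography}{99}

\bibitem{Alekseev}
Alekseev, V.B.: The number of families of subsets that are closed with respect to intersections (in Russian). Diskretnaya Matematika \textbf{1}(2), 129--136 (1989)

\bibitem{BDFS}
Beeri, C., Dowd, M., Fagin, R., Statman, R.: On the structure of Armstrong relations for functional dependencies. J. ACM \textbf{31}(1), 30--46 (1984)

\bibitem{Bonami}
Bonami, A.: \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier \textbf{20}(2), 335--402 (1970)

\bibitem{CZZ}
Chee, Y.M., Zhang, H., Zhang, X.: Complexity of dependencies in bounded domains, Armstrong codes, and generalizations. arXiv:1906.06070

\bibitem{DG}
Demetrovics, J., Gyepesi, Gy.: A note on minimal matrix representation of closure operations. Combinatorica \textbf{3}, 177--179 (1983)

\bibitem{Ding}
Ding, Y.: Epistemic logic with functional dependency operator. arXiv:1706.02048

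\bibitem{Dugowson}
Dugowson, S.: On connectivity spaces. Cah. Topol. G\'eom. Diff\'er. Cat\'eg. \textbf{51}(4), 282--315 (2010)

\bibitem{Inspection}
van Eijck, J., Gattinger, M., Wang, Y.: Knowing values and public inspection. arXiv:1609.03338

\bibitem{ER}
Erd\H{o}s, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. \textbf{35}, 85--90 (1960)

\bibitem{KSS}
Katona, G.O.H., Sali, A., Schewe, K.-D.: Codes that attain minimum distance in every possible direction. Cent. Eur. J. Math. \textbf{6}(1), 1--11 (2008)

\bibitem{Kleitman}
Kleitman, D.J.: Extremal properties of collections of subsets containing no two sets and their union. J. Combin. Theory Ser. A \textbf{20}, 390--392 (1976)

\bibitem{Lubell}
Lubell, D.: A short proof of Sperner's lemma. J. Combin. Theory \textbf{1}, 299 (1966)

\bibitem{ODonnell}
O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)

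\bibitem{Wang}
Wang, X.: Epistemic logic with partial dependency operator. arXiv:1905.10976 (2019)

\end{thebibliography}
\end{document}
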